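\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Momentum Limits for Generalized Affine Scaling Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The Generalized Affine Scaling algorithm of Morshed and Noor-E-Alam adds a momentum step of fixed relative length $\beta$ to a Dikin step of length $\alpha$. We ask how large $\beta$ can be as the dimension grows. We prove that the algorithm solves every nondegenerate Linear Program of dimension $d$ if and only if
\[
\alpha>\sqrt{d-1}\,\bigl(1-\sqrt{1-\beta}\bigr)^2 .
\]
When this inequality fails, the iterates can converge to a non-optimal vertex of an explicit combinatorial cube. Hence no fixed pair with $\beta>0$ works in all dimensions. Without any nondegeneracy assumption, and for every $\alpha<2/3$, we show that the largest safe momentum for problems in $n$ variables has order $\sqrt\alpha\,n^{-1/4}$. For momentum up to this order we also obtain dual convergence and the exact linear rate. The long-step version can fail in the plane, which disproves the claim that $\alpha+\beta\le 2/3$ ensures its convergence. Finally, measuring the momentum in the Euclidean norm gives a convergence condition that does not involve the dimension.

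\medskip
\noindent\textit{\textbf{Key words:}} Linear Programming, Affine Scaling, Momentum, Degeneracy, Local Potential Function

\section{Introduction}

The \textit{Affine Scaling} (AFS) method of Dikin \cite{dikin} solves a \textit{Linear Programming} (LP) problem by repeatedly minimizing the cost over an ellipsoid inscribed in the feasible region. Barnes \cite{barnes} and Vanderbei \textit{et al.} \cite{vmf} proved its convergence on nondegenerate problems for every step size $\alpha<1$. Tseng and Luo \cite{tl} showed that the iterates have a limit on degenerate problems as well. Using the local potential function of Tsuchiya \cite{tsuchiya}, Tsuchiya and Muramatsu \cite{tm} then proved that the primal and dual sequences of the long-step method converge to optimal solutions whenever $\alpha\le2/3$. Saigal \cite{saigal} gave a simpler proof. None of these step-size bounds involves the dimension.

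The known failures of AFS require large steps or a wider class of problems. Hall and Vanderbei \cite{hv} showed that the dual estimates can diverge for $\alpha>2/3$. Mascarenhas \cite{masc} found a degenerate LP on which the step size $0.999$ leads to a non-optimal vertex, and Terlaky and Tsuchiya \cite{tt} analyzed this example further. Non-optimal limits also occur in semi-infinite and semidefinite programming, as shown by Vanderbei \cite{semi} and Muramatsu \cite{mura}.

Momentum methods go back to Polyak \cite{polyak} and Nesterov \cite{nesterov}. For smooth convex minimization it is known that some choices of their parameters produce cycles \cite{lrp,gdt}. Morshed and Noor-E-Alam \cite{mn} brought momentum into AFS. Their \textit{Generalized AFS} (GAFS) rescales the previous displacement so that its largest relative entry equals $\beta$, and adds it to the AFS step. Their \textit{Accelerated AFS} (AAFS) applies the Shanks transformation to the resulting sequence. They report shorter running times, and they state that the long-step version converges to an optimal solution on the parameter set
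\[
Q=\bigl\{(\alpha,\beta):\ \alpha>0,\ \ 0\le\beta<(\sqrt5-1)/2,\ \ \alpha+\beta\le 2/3\bigr\}.
\]

\subsection{Motivation \& Contribution}

The momentum of GAFS has a feature that the usual momentum lacks: its size is set by a single coordinate, the fastest one. A variable that is falling quickly therefore keeps receiving the full push $\beta$, even after its reduced cost has become negative. It is released only if some other variable overtakes it. Meanwhile the Dikin step is shared among all the variables, so in high dimension each of them may receive very little. This suggests a question which, to our knowledge, has not been considered: \emph{how much momentum can the method carry in a given dimension?} Our answers are as follows.

\begin{itemize}
\item \textit{Exact threshold:} Algorithm 1 of \cite{mn} solves all nondegenerate problems of dimension $d$ exactly when $\alpha>\sqrt{d-1}\,(1-\sqrt{1-\beta})^2$ (Theorem \ref{thm:exact}). Strictly below the threshold it fails on an open set of problems and starting points.
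\item \textit{Degenerate problems:} If $\alpha+\beta\le\tau<2/3$ and $\beta$ is at most a constant multiple of $\sqrt\alpha\,n^{-1/4}$, with the constant depending only on $\tau$, then all conclusions of the Tsuchiya--Muramatsu convergence theorem hold (Theorem \ref{thm:dual}). This order is best possible (Theorem \ref{thm:order}).
\item \textit{Long steps:} For the long-step version we find the exact nondegenerate threshold in the plane, and locate it within a factor of three over all dimensions. The failure region meets $Q$, so the convergence claim of \cite{mn} is false.
\item \textit{A remedy:} If the momentum is normalized in the Euclidean norm, the factor $n^{-1/4}$ can be dropped from the convergence condition.
\end{itemize}

Section 2 defines the iteration. Section 3 proves convergence on nondegenerate problems, and Section 4 gives the matching examples. Section 5 treats degenerate problems, the dual sequence and the rate. Section 6 evaluates the threshold numerically, and Section 7 concludes. Auxiliary estimates are proved in Appendix A, and the two known lemmas that we use are stated in Appendix B. We do not rely on any theorem of \cite{mn}.

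\section{The Generalized AFS iteration}

Consider the pair
\[
\textbf{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\textbf{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},
\]
where $A\in\R^{m\times n}$. The \emph{dimension} of the problem is $d=n-m$. Throughout, we assume that
\begin{itemize}
\item $A$ has rank $m$, and a feasible point $x_0>0$ is given;
\item (P) has an optimal solution, and $c^Tx$ is not constant on the feasible set;
\item $\alpha>0$, $\beta>0$ and $\alpha+\beta<1$.
\end{itemize}
We call (P) \emph{nondegenerate} if, at each feasible point, the columns of $A$ belonging to the positive variables have rank $m$. The symbol $\|\cdot\|$ denotes the Euclidean norm, $e$ is the vector of ones, and $[t]_+=\max(t,0)$.

With $X_k=\operatorname{diag}(x_k)$, GAFS computes
\begin{gather}
y_k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s_k=c-A^Ty_k,\qquad v_k=X_k^{-1}(x_{k-1}-x_k),\nonumber\\
x_{k+1}=x_k-\alpha\frac{X_k^2s_k}{\nu(X_ks_k)}+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{\beta}{\|v_k\|_\infty}.\label{eq:gafs}
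\end{gather}
The momentum term is absent for $k=0$. The \emph{short-step rule} $\nu(w)=\|w\|$ gives Algorithm 1 of \cite{mn}. The \emph{long-step rule} $\nu(w)=\max_jw_j$ is the one used in the analysis there. By \emph{Euclidean momentum} we mean the variant with $\beta_k=\beta/\|v_k\|$; it is considered only where we say so. We study the infinite sequence, and say that GAFS \emph{solves} (P) if $x_k$ converges to an optimal solution from every feasible $x_0>0$.

It is convenient to work with relative decrements. Put $\varphi(r)=r/(1-r)$, applied entrywise to vectors. Then \eqref{eq:gafs} becomes
\begin{equation}\label{eq:rel}
x_{k+1}=X_k(e-r_k),\qquad r_k=f_k+\mu_k,\qquad v_{k+1}=\varphi(r_k),
\end{equation}
where $f_k=\alpha X_ks_k/\nu(X_ks_k)$ and $\mu_k=\beta_kv_k$. We also set
\[
\lambda=\sqrt{1-\beta},\qquad r_*=1-\lambda .
\]
Since $\beta=2r_*-r_*^2$, we have for all $r<1$
\begin{equation}\label{eq:chi}
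\chi(r):=r-\lambda^2\varphi(r)=\frac{r(\beta-r)}{1-r}=r_*^2-\frac{(r-r_*)^2}{1-r}\le r_*^2 .
\end{equation}
On $[0,r_*]$ the function $\chi$ increases strictly from $0$ to $r_*^2$.

\begin{remark}
Identity \eqref{eq:chi} explains the threshold. If the fastest variable falls at relative rate $\beta$, then $\beta_k=\lambda^2$. Another variable that receives the push $a$ can then settle at a slower rate $r$ only if $\chi(r)=a$, which requires $a\le r_*^2$. When $d-1$ variables share a short step equally, $a=\alpha/\sqrt{d-1}$.
\end{remark}

\section{Convergence of the primal sequence}

For a sequence $h_k$ we write $\Delta h_k=h_k-h_{k+1}$. Let $M$ be the constant of Lemma \ref{lem:tl}.

\begin{theorem}\label{thm:basic}
For either step rule, and also with Euclidean momentum, the iterates are positive and feasible and converge to a point $\bar x$. The numbers $g_k=c^T(x_k-\bar x)$ decrease strictly to zero, $X_ks_k\to0$, and
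\begin{gather}
\Delta g_k\ge\beta_k\Delta g_{k-1}+\alpha\|X_ks_k\|,\label{eq:descent}\\
\|\Delta x_k\|\le M\Delta g_k,\qquad \|x_k-\bar x\|\le Mg_k.\label{eq:cone}
\end{gather}
\end{theorem}

\begin{proof}
We have $AX_k^2s_k=0$ and $c^TX_k^2s_k=\|X_ks_k\|^2$. The vector $X_ks_k$ is nonzero because the cost is not constant. It has a positive entry, since otherwise $-X_k^2s_k$ would be an unbounded descent ray. Thus $0<\nu(X_ks_k)\le\|X_ks_k\|$. All entries of $r_k$ are at most $\alpha+\beta<1$. By induction the iterates are positive and feasible, the cost decreases strictly, and the cost differences satisfy \eqref{eq:descent}.

The set $\{h:\|h\|\le Mc^Th\}$ is a convex cone that contains every $X_k^2s_k$. By induction it contains every $\Delta x_k$. The cost is bounded below, so $\sum\|\Delta x_k\|<\infty$. This gives the limit $\bar x$ and \eqref{eq:cone}, and \eqref{eq:descent} gives $X_ks_k\to0$.
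\end{proof}

From now on $N=\{j:\bar x_j=0\}$, $B$ is its complement, and $\rho_k=\Delta g_k/g_k\in(0,1)$. The next proof uses a wrongly vanishing variable as a clock. Its first part is a discrete form of the Riccati argument from Sturm--Kneser oscillation theory.

\begin{theorem}\label{thm:nondeg}
GAFS solves every nondegenerate problem of dimension $d$ in each of the following cases:
\begin{enumerate}
\item either step rule is used and $\alpha>\sqrt{d-1}\;r_*^2$;
\item the long-step rule is used and $\alpha\ge3r_*^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By nondegeneracy $A\bar X^2A^T$ is invertible and $|N|\le d$. Hence $s_k$ has a limit $\bar s$, with $\bar s_B=0$. Suppose that $\bar x$ is not optimal. Then $\bar s_j<0$ for some $j\in N$. Since $g_k=\bar s^Tx_k>0$, the set $P=\{i:\bar s_i>0\}$ satisfies
\begin{equation}\label{eq:P}
1\le|P|\le d-1,\qquad g_k\le\sum_{i\in P}\bar s_ix_{k,i}.
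\end{equation}
All indices $k$ below are taken large.

Let $t_k=x_{k,j}$. As $f_{k,j}<0$, we have $\Delta t_k<\beta_k\Delta t_{k-1}$. If one of these differences were nonpositive, $t_k$ would increase from then on, contrary to $t_k\to0$. Therefore
\begin{equation}\label{eq:clock}
0<\Delta t_k<\beta_k\Delta t_{k-1}\le\beta t_k .
\end{equation}
Now let $h_k$ be any positive sequence tending to zero such that $\Delta h_k\ge\beta_k\Delta h_{k-1}+\psi_k$, with $\psi_k\ge0$. Some $\Delta h_k$ is positive, and then so are all later ones. By \eqref{eq:clock}, the slopes $\pi_k=\Delta h_k/\Delta t_k>0$ satisfy
\begin{equation}\label{eq:slope}
\pi_k\ge\pi_{k-1}+\frac{\psi_k}{\Delta t_k},\qquad h_k=\sum_{l\ge k}\pi_l\Delta t_l\ge\pi_kt_k .
\end{equation}

\textit{Part (1).} Choose $a$ with $r_*^2<a<\alpha/\sqrt{d-1}$. By \eqref{eq:P} and the Cauchy--Schwarz inequality, $g_k\le(1+o(1))\sqrt{d-1}\,\|X_ks_k\|$. So \eqref{eq:descent} allows us to take $h_k=g_k$ and $\psi_k=ag_k$. Put
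\[
\ell_k=\frac{\Delta t_k}{t_k}\in(0,\beta],\qquad
Z_k=\frac{\pi_kt_{k+1}}{g_{k+1}}=\frac{\rho_k(1-\ell_k)}{\ell_k(1-\rho_k)} .
\]
By \eqref{eq:slope}, $Z_k\le1$. Multiplying the first inequality of \eqref{eq:slope} by $t_k/g_k$ gives $\rho_k/\ell_k\ge Z_{k-1}+a/\ell_k$. Consequently,
\[
Z_k-Z_{k-1}\ge\frac1{\ell_k}\left(a-\frac{\rho_k(\ell_k-\rho_k)}{1-\rho_k}\right)\ge\frac{a-\chi(\rho_k)}{\ell_k}\ge\frac{a-r_*^2}{\beta}>0 .
\]
Thus $Z_k\to\infty$, a contradiction.

\textit{Part (2).} Let $H_k=\max_{i\in P}\bar s_ix_{k,i}\ge g_k/n$. The entries of $X_ks_k$ in $N\setminus P$ are at most $o(g_k)$, by \eqref{eq:cone}. Those in $B$ are $O(g_k^2)$, by Lemma \ref{lem:tl} and \eqref{eq:descent}. Hence $\nu(X_ks_k)=(1+o(1))H_k$. Fix $0<a<\alpha$. For each $i\in P$ we may then use \eqref{eq:slope} with $h_k=\bar s_ix_{k,i}$ and $\psi_k=ah_k^2/H_k$.

Fix an integer $I$. For large $K$ choose $i$ so that $h_K=H_K$. Summation by parts gives
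\[
H_K\ge\sum_{k=K-I}^{K+I}(\pi_k-\pi_{k-1})\min(t_k,t_K)\ge\frac a\beta\sum_{k=K-I}^{K+I}\frac{h_k^2}{H_k}\min\Bigl(1,\frac{t_K}{t_k}\Bigr).
\]
By \eqref{eq:clock} and \eqref{eq:slope}, $0<\Delta h_k\le\beta h_k$. So $h_{K+l}\ge\lambda^{2l}H_K$, $h_{K-l}\ge H_K$ and $t_K\ge\lambda^{2l}t_{K-l}$. It follows that
\[
\frac\beta a\ge1+\sum_{l=1}^I\left(\lambda^{4l}\frac{H_K}{H_{K+l}}+\lambda^{2l}\frac{H_K}{H_{K-l}}\right).
\]
Average this over $T$ consecutive values of $K$, pairing the first term at $K$ with the second term at $K+l$. For each $l$ there are $T-l$ pairs, each with sum at least $2\lambda^{3l}$. Letting $T\to\infty$, $I\to\infty$ and $a\to\alpha$, we obtain
\[
\alpha\le\beta\,\frac{1-\lambda^3}{1+\lambda^3}=r_*^2\,\frac{1+\lambda+\lambda^2}{1-\lambda+\lambda^2}<3r_*^2,
\]
contrary to the hypothesis.
\end{proof}

\section{Convergence to a non-optimal vertex}

For the short-step rule we use a combinatorial cube of dimension $q+1$, where $q\ge1$:
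\[
\textbf{(S)}\qquad\min\ \sum_{i=1}^q\xi_i-\frac q2\,t\quad\text{s.t.}\quad 0\le t\le1,\quad 0\le\xi_i\le1+t .
\]
Its standard form has the slacks $t'=1-t$ and $z_i=1+t-\xi_i$, so $n=2q+2$. For the long-step rule we put $q=1$ and use
\[
\textbf{(L)}\qquad\min\ \xi-\frac t2\quad\text{s.t.}\quad0\le t\le1,\quad\xi\ge0,\quad 2+\xi-t\ge0\ \ (J\text{ copies}).
\]
Its slacks are $t'=1-t$ and $z_1=\dots=z_J=2+\xi-t\ge1$. Steering an interior point method by redundant constraints is an idea familiar from Deza \textit{et al.} \cite{deza}.

Both problems are nondegenerate and have optimal value $-q/2$. The \emph{origin} $\xi=0$, $t=0$ is a vertex of value $0$.

\begin{theorem}\label{thm:fail}
Let $a=\alpha/\sqrt q$, and suppose that $a\le r_*^2$.
\begin{enumerate}
\item Short-step GAFS on (S), and long-step GAFS on (L) with $J$ large, converge to the origin from a suitable interior starting point.
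\item If $a<r_*^2$, convergence to a non-optimal vertex persists under all sufficiently small perturbations of $(A,c,x_0)$, with $b=Ax_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The AFS direction.} We start with all $\xi_i$ equal. By symmetry they remain equal, and we write $\xi$ and $z$ for the common values. Put $\sigma=z$ in (S) and $\sigma=z/\sqrt J$ in (L). The vector $D=X^2s$ minimizes $\frac12\|X^{-1}D\|^2-c^TD$ on the kernel of $A$. In both problems this function equals
\[
\frac{qD_\xi^2}{2\xi^2}+\frac{q(D_\xi-D_t)^2}{2\sigma^2}+\frac{\Lambda D_t^2}{2}-qD_\xi+\frac q2D_t,\qquad \Lambda=\frac1{t^2}+\frac1{(1-t)^2}.
\]
Its minimizer is given by
\begin{equation}\label{eq:D}
D_t=\frac{q(\xi^2-\sigma^2)}{2\Lambda(\xi^2+\sigma^2)+2q},\quad
D_\xi=\frac{\xi^2(\sigma^2+D_t)}{\xi^2+\sigma^2},\quad
D_\xi-D_t=\frac{\sigma^2(\xi^2-D_t)}{\xi^2+\sigma^2}.
\end{equation}
Suppose that $qt^2\le\xi^2$. Then $|D_t|\le qt^2/2\le\xi^2/2$, so $D_\xi>D_t$. If $D_t\ge0$, then $D_\xi>0$. If $D_t<0$, then $\sigma>\xi$, so $D_\xi\ge\xi^2/4$ and $\nu(Xs)\ge\xi/4$. In (S) the $q$ entries $f_\xi$ are equal, the $q$ entries $f_z$ are equal, and $\|f\|=\alpha$. We conclude that
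\begin{equation}\label{eq:force}
f_t\ge-2qt/\xi,\qquad 0<f_\xi\le a,\qquad\text{and in (S)}\quad -a\le f_z<0 .
\end{equation}

\textit{An invariant.} Take $t_0=\varepsilon$ and $\xi_0=1+\varepsilon-\varepsilon^2$. In (L) take $J\ge\varepsilon^{-4}$. Then $\sigma_0\le3\varepsilon^2$ in both problems. For $k\ge1$ define
\[
\varepsilon_k=2q\varepsilon\,(1-r_*/2)^{k-1},\qquad\delta_k=\frac{\lambda r_*}{k+1}.
\]
Let $\varepsilon\le1/(2q)$ be so small that $\varepsilon_k\le\lambda^3r_*/(k+2)^2$ for all $k\ge1$. We claim that, after a further decrease of $\varepsilon$, the following hold for all $k\ge1$:
\begin{equation}\label{eq:inv}
\begin{gathered}
2qt_k/\xi_k\le\varepsilon_k,\qquad r_{k,t}\ge\beta-\varepsilon_k,\qquad 0<r_{k,\xi}\le r_*-\delta_k,\\
\text{and in (S)}\quad 0<-r_{k,z}\le r_*-\delta_k .
\end{gathered}
\end{equation}
The first inequality makes \eqref{eq:force} available at $x_k$. It is also available at $x_0$.

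By \eqref{eq:D}, as $\varepsilon\to0$ the $t$-entry of $X_0s_0$ is $(1+o(1))q\varepsilon/2$, and all other entries are $O(\varepsilon^2)$. So $r_{0,t}\to\alpha$, and the other entries of $r_0$ tend to zero. For small $\varepsilon$ this gives $t_1/\xi_1\le\varepsilon$ and $\mu_{1,t}=\beta$, while the other entries of $\mu_1$ are $o(1)$. Since $a\le r_*^2<r_*-\delta_1$, \eqref{eq:force} proves \eqref{eq:inv} for $k=1$.

Assume \eqref{eq:inv} up to $k$. As $\beta-r_*=\lambda r_*$, we have $r_{k,t}\ge\beta-\varepsilon_k\ge r_*+\lambda r_*/2$. Therefore
\[
\frac{1-r_{k,t}}{1-r_{k,\xi}}\le\frac{\lambda-\lambda r_*/2}{\lambda}=1-\frac{r_*}{2},
\]
which proves the first inequality at $k+1$.

Next, the largest entry of $v=v_{k+1}$ in absolute value is $v_t$. For $\xi$, and for $z$ in (S), this follows from \eqref{eq:inv} and $|\varphi(r)|\le\varphi(|r|)$. For $t'$ it follows from $|v_{t'}|=v_t\,t/t'$ and $t<1/2$. For $z$ in (L) it follows from $zv_z=\xi v_\xi-tv_t$ and $z>\xi+t$. Thus $\mu_{k+1,t}=\beta$, and \eqref{eq:force} gives the second inequality. Moreover,
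\[
\beta_{k+1}\le\frac{\beta}{\varphi(\beta-\varepsilon_k)}=\lambda^2+\frac{\varepsilon_k}{\beta-\varepsilon_k}\le\lambda^2+\frac{\varepsilon_k}{r_*}.
\]
Using $\varphi(r_*)=r_*/\lambda$, we obtain
\begin{align*}
0<r_{k+1,\xi}&\le r_*^2+\lambda^2\varphi(r_*-\delta_k)+\frac{\varepsilon_k}{\lambda}
=r_*-\frac{\lambda\delta_k}{\lambda+\delta_k}+\frac{\varepsilon_k}{\lambda}\\
&\le r_*-\frac{\lambda r_*}{k+1+r_*}+\frac{\lambda^2r_*}{(k+2)^2}\le r_*-\delta_{k+1}.
\end{align*}
The same estimate applies to $-r_{k+1,z}$ in (S). This proves \eqref{eq:inv}.

\textit{The limit.} By \eqref{eq:inv}, $t_k\to0$. Also $\sigma_k$ is bounded away from zero, because $z_k$ increases in (S) and $z_k\ge1$ in (L). Since $X_ks_k\to0$, the formula for $D_\xi$ forces $\xi_k\to0$. This proves part (1).

Since $t_k/\xi_k\to0$, \eqref{eq:D} also gives $f_{k,\xi}\to a$ and $f_{k,t}\to0$. Hence $r_{k,t}\to\beta$ and
\[
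r_{k,\xi}=a+\lambda^2\varphi(r_{k-1,\xi})+o(1).
\]
Taking upper and lower limits gives $\chi(\limsup r_{k,\xi})\le a\le\chi(\liminf r_{k,\xi})$. Therefore $r_{k,\xi}\to\hat r$, the unique solution of $\chi(\hat r)=a$ in $(0,r_*]$.

\textit{Part (2).} Now $\hat r<r_*$. We drop the symmetry and describe a pair of consecutive iterates near the origin by the state
\[
S=\Bigl(\xi_1;\ \ t/\xi_1;\ \ r_t;\ \ \bigl(\log(\xi_i/\xi_1),\,r_{\xi_i}-r_{\xi_1}\bigr)_{i=2}^q;\ \ r_{\xi_1}\Bigr),
\]
where $r$ is the preceding relative decrement. The trajectory above converges to $S^*=(0;0;\beta;0;\hat r)$.

The vector $s$ depends smoothly on $x$ near the nondegenerate vertex. Both $w=Xs/\xi_1$ and $w=v$ satisfy $w_B=-X_B^{-1}A_B^{-1}A_NX_Nw_N$. So both are smooth functions of $S$, with $B$-entries that vanish when $\xi_1=0$. Near $S^*$ the maximum in $\|v\|_\infty$ is attained only at $t$, and in (L) the maximum in $\nu$ is attained only at $\xi$. The iteration therefore extends to a smooth map on a neighborhood of $S^*$. This map fixes $S^*$ and depends continuously on the data.

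Put $\hat b=\lambda^2/(1-\hat r)^2\in(0,1)$. In the order displayed, the Jacobian at $S^*$ is block triangular, with diagonal blocks
\[
1-\hat r;\qquad\frac{\lambda^2}{1-\hat r};\qquad0;\qquad
\begin{pmatrix}1-\frac{a}{1-\hat r}&-\frac{\hat b}{1-\hat r}\\ a&\hat b\end{pmatrix}\ \ (q-1\text{ times});\qquad\hat b .
\]
The $2\times2$ block has determinant $\hat b$ and trace $1+\hat b-a/(1-\hat r)$. Since $0<a<1-\beta<1-\hat r$, the trace lies in $(0,1+\hat b)$. Thus all eigenvalues have modulus less than one.

In a suitable norm, a small closed ball about $S^*$ is mapped into its interior, and this remains true for nearby data. Our trajectory enters the interior after finitely many steps, so every sufficiently small perturbation of it does too. Inside the ball, $t$ and all $\xi_i$ have relative decrements at least $\hat r/2$, so they tend to zero. The limit vertex is nondegenerate and the reduced cost of $t$ there is still negative. It is therefore not optimal.
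\end{proof}

\begin{theorem}\label{thm:exact}
Let $\alpha,\beta>0$ and $\alpha+\beta<1$.
\begin{enumerate}
\item Short-step GAFS solves every nondegenerate problem of dimension $d$ if and only if $\alpha>\sqrt{d-1}\,(1-\sqrt{1-\beta})^2$.
\item Long-step GAFS solves every nondegenerate problem of dimension two if and only if $\alpha>(1-\sqrt{1-\beta})^2$. It solves those of all dimensions if $\alpha\ge3(1-\sqrt{1-\beta})^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorem \ref{thm:nondeg} with Theorem \ref{thm:fail}, taking $q=d-1$ when $d\ge2$.
\end{proof}

\begin{remark}
The pair $(\alpha,\beta)=(0.1,0.55)$ belongs to $Q$ and has $\alpha<r_*^2=0.108\ldots$. The pairs $(\beta^2/4,\beta)$ with $\beta$ small also lie in $Q$ and have $\alpha<r_*^2$. So the convergence theorem in \cite[Section 5]{mn} fails, even for arbitrarily small steps. AAFS does not help. In Theorem \ref{thm:fail}(1) the ratio of successive errors in each coordinate tends to $1-\hat r$ or $1-\beta$. The entrywise Shanks transformation therefore converges to the same non-optimal vertex.
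\end{remark}

\section{Convergence of the dual sequence and convergence rate}

We now allow arbitrary degeneracy. Fix $\tau\in[1/2,2/3)$ and put
\[
\kappa=\frac{2-3\tau}{4(1-\tau)}\in\Bigl(0,\frac14\Bigr],\qquad\varepsilon_\tau=10^{-5}\kappa^2 .
\]
We have not tried to optimize $\varepsilon_\tau$.

Let $p=|N|$ and $u_k=X_ks_k/g_k$. Then $u_k^Tr_k=\rho_k$ and $u_k^Tv_k=\varphi(\rho_{k-1})>0$. The share of the cost decrease that is due to the AFS step is
\[
\theta_k=u_k^Tf_k/\rho_k\in(0,1)\qquad(k\ge1).
\]
Define three vectors in $\R^N$ by
\[
e+\omega_k=\frac{u_{k,N}}{\|u_k\|^2},\qquad e+\zeta_k=\frac{v_{k,N}}{u_k^Tv_k},\qquad e+\eta_k=\frac{r_{k,N}}{\rho_k}.
\]
They measure how far the AFS step, the momentum and the total step are from pointing at $\bar x$. We omit the index $k$ when possible. By construction,
\begin{equation}\label{eq:mix}
f_N=\theta\rho(e+\omega),\qquad\mu_N=(1-\theta)\rho(e+\zeta),\qquad\eta=\theta\omega+(1-\theta)\zeta .
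\end{equation}

The proofs for $\beta=0$ in \cite{tm,saigal} rest on Tsuchiya's local potential function
\[
F_k=p\log g_k-\sum_{j\in N}\log x_{k,j}.
\]
We follow their plan, but add a term that charges for badly directed momentum:
\[
\Psi_k=e^T\zeta_k+\frac{\|\zeta_k\|^2}{24},\qquad L_k=F_k+\frac\kappa4[\Psi_k]_+,\qquad R_k=[\Psi_k]_++\|\omega_k\|^2 .
\]
The symbols $\lesssim$ and $\approx$ denote inequality and equality up to an \emph{additive} error $O(g_k)$. The constant in this error may depend on the problem and the trajectory, but not on $k$.

\begin{theorem}\label{thm:dual}
Let either step rule be used, and suppose that
\begin{equation}\label{eq:hyp}
\alpha+\beta\le\tau,\qquad\beta+\frac{\sqrt n\,\beta^2}{\alpha}\le\varepsilon_\tau .
\end{equation}
Then the following statements hold:
\begin{enumerate}
\item $x_k$ converges to a point in the relative interior of the optimal face of (P).
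\item $(y_k,s_k)$ converges to the analytic center of the optimal face of (D), that is, to the maximizer of $\sum_{j\in N}\log s_j$ on that face.
\item $g_{k+1}/g_k$ tends to $1-\alpha/\sqrt p-\beta$ for short steps, and to $1-\alpha-\beta$ for long steps.
\end{enumerate}
With Euclidean momentum, parts (1) and (2) hold with $\sqrt n$ replaced by $1$ in \eqref{eq:hyp}.
\end{theorem}

\begin{proof}
The vector $f$ is a positive multiple of $u$, so $\theta/(1-\theta)\ge\|f\|/\|\mu\|$. Here $\|f\|\ge\alpha$ and $\|\mu\|\le\sqrt n\,\beta$, and with Euclidean momentum $\|\mu\|=\beta$. In all cases the hypothesis gives
\begin{equation}\label{eq:theta}
\beta\le\varepsilon_\tau\theta,\qquad\|\mu\|_\infty\le\beta .
\end{equation}
We claim that there is $c_0>0$, independent of $k$, such that
\begin{equation}\label{eq:lyap}
L_{k+1}-L_k\lesssim-c_0\|\omega_k\|^2 .
\end{equation}
We use Lemmas \ref{lem:geom} and \ref{lem:step} of Appendix A. By Lemma \ref{lem:geom} and \eqref{eq:theta}, $\rho$ and $\theta$ are bounded away from zero and $\|\omega\|^2\lesssim p$. So each of the bounds obtained below implies \eqref{eq:lyap}. Put $K=1+2/\kappa$, and note that $K\varepsilon_\tau\le2.25\cdot10^{-5}\kappa$.

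\medskip\noindent\textbf{Case 1: $(1-\theta)\rho\ge K\beta$.}
Here $\|\mu_N\|/\rho\le(1-\theta)\sqrt p/K$. Since $\|e+\omega\|\lesssim\sqrt p$, \eqref{eq:mix} gives
\[
\|e+\eta\|\lesssim\sqrt p\,\bigl(1-(1-\theta)(1-1/K)\bigr),\qquad\text{so}\qquad\sqrt p\,(1-\theta)(1-1/K)\lesssim\|\eta\| .
\]
Also $(1-\theta)(1-1/K)\ge(K-1)\beta\ge\beta$. Hence
\begin{equation}\label{eq:case1}
\|e+\eta\|^2\lesssim(1-\beta)p,\qquad\beta^2p\lesssim\|\eta\|^2,\qquad\mu_N^T\eta\lesssim\frac{\rho\|\eta\|^2}{K-1}=\frac\kappa2\rho\|\eta\|^2 .
\end{equation}

If $\rho>\tau$, Lemma \ref{lem:step}(b) gives $\Psi_{k+1}\lesssim-\beta p/2$. Then Lemma \ref{lem:step}(a) gives $L_{k+1}-L_k\lesssim-\rho\beta p/2$.

If $\rho\le\tau$, Lemma \ref{lem:step}(c) gives $(1-\rho)(F_{k+1}-F_k)\lesssim-\frac32\kappa\rho\|\eta\|^2$. By \eqref{eq:cross} and \eqref{eq:case1}, $e^T\eta\lesssim-\frac78\|\eta\|^2$. So Lemma \ref{lem:step}(d) gives $(1-\rho)[\Psi_{k+1}]_+\lesssim4\rho\|\eta\|^2$. Adding these estimates, and using $1/3<1-\rho<1$, we get
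\[
L_{k+1}-L_k\lesssim-\frac\kappa2\rho\|\eta\|^2\lesssim-\frac\kappa2\rho\beta^2p .
\]

\medskip\noindent\textbf{Case 2: $(1-\theta)\rho<K\beta$ and $\rho>\tau$.}
Now $1-\theta\le2K\varepsilon_\tau$. Write $e+\eta=(e+\omega)+(1-\theta)(\zeta-\omega)$. Lemma \ref{lem:step}(b), \eqref{eq:orth} and \eqref{eq:R} give
\[
2\Psi_{k+1}\lesssim-\|\omega\|^2+(1-\theta)^2\|\zeta-\omega\|^2\lesssim-\|\omega\|^2+\frac\kappa8R_k .
\]
Thus $\Psi_{k+1}\lesssim-\frac14\|\omega\|^2+\frac{\kappa}{16}[\Psi_k]_+$. By Lemma \ref{lem:step}(a) and $\rho>1/2$,
\[
L_{k+1}-L_k\lesssim-\frac18\|\omega\|^2+\Bigl(\frac\kappa{16}+\frac{\kappa^2}{64}-\frac\kappa4\Bigr)[\Psi_k]_+\le-\frac18\|\omega\|^2 .
\]

\medskip\noindent\textbf{Case 3: $(1-\theta)\rho<K\beta$ and $\rho\le\tau$.}
If $\Psi_{k+1}\le-\theta\|\omega\|^2/4$, Lemma \ref{lem:step}(a) gives $L_{k+1}-L_k\le-\rho\theta\|\omega\|^2/4$ at once.

Otherwise $[\Psi_{k+1}]_+\le\Psi_{k+1}+\theta\|\omega\|^2/4$. Parts (c) and (e) of Lemma \ref{lem:step} then yield
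\begin{align*}
(1-\rho)(L_{k+1}-L_k)\lesssim{}&\mu_N^T\eta+\frac{\kappa\beta}4\|\eta\|^2-\kappa\rho\|\eta\|^2\\
&-\frac\kappa4\Bigl((\theta-\rho)[\Psi_k]_++\frac\theta4\|\omega\|^2\Bigr).
\end{align*}
By \eqref{eq:theta}, $\rho\le\theta\tau+K\varepsilon_\tau\theta\le3\theta/4$. So the second line is at most $-\kappa\theta R_k/16$. By \eqref{eq:theta}, \eqref{eq:cross} and \eqref{eq:R},
\[
\mu_N^T\eta+\frac{\kappa\beta}4\|\eta\|^2\lesssim(1152K+144\kappa)\,\varepsilon_\tau\theta R_k\le\frac{\kappa\theta R_k}{32}.
\]
Hence $L_{k+1}-L_k\lesssim-\kappa\theta\|\omega\|^2/32$. This completes the proof of \eqref{eq:lyap}.

\medskip
By \eqref{eq:cone}, $x_{k,j}/g_k\le M$ for $j\in N$, so $L_k\ge F_k\ge-p\log M$. Since $\sum g_k<\infty$, \eqref{eq:lyap} shows that $\omega_k\to0$ and that $F_k$ is bounded above. The ratios $x_{k,j}/g_k$, $j\in N$, are therefore also bounded away from zero. In the block order $(N,B)$, Lemma \ref{lem:geom} gives $u_k/\|u_k\|^2\to(e,0)$, and so $u_k\to(e/p,0)$.

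Now $s_{k,j}=u_{k,j}g_k/x_{k,j}$. Thus $s_k$ is bounded, and every cluster point $\bar s$ has $\bar s_B=0$ and $\bar s_N>0$. Such a point is dual feasible and strictly complementary to $\bar x$, which proves part (1).

Pass to a subsequence on which $s_k\to\bar s$ and $(x_k-\bar x)/g_k\to h$. Then $Ah=0$ and $h_j=1/(p\bar s_j)$ for $j\in N$. Every dual optimal slack $s$ has $s_B=0$, so
\[
\sum_{j\in N}\Bigl(\frac{s_j}{\bar s_j}-1\Bigr)=p\,h^T(s-\bar s)=0 .
\]
It follows that $\sum_{j\in N}\log(s_j/\bar s_j)\le0$, with equality only for $s=\bar s$. So every cluster point is the analytic center. As $A$ has rank $m$, $y_k$ converges too. This proves part (2).

Finally, $x_{k,j}/g_k\to1/(p\bar s_j)$ for $j\in N$, so $r_{k,j}-\rho_k\to0$. Hence $\eta_k\to0$, and $\zeta_k\to0$ by \eqref{eq:transport}. Therefore $\mu_k\to\beta(e,0)$. Also $f_k$ tends to $(\alpha/\sqrt p)(e,0)$ for short steps and to $\alpha(e,0)$ for long steps. Part (3) follows from $\rho_k=u_k^T(f_k+\mu_k)$.
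\end{proof}

Define the \emph{largest safe momentum} $\beta^{\max}_n(\alpha)$ as the supremum of those $\beta'<1-\alpha$ such that, for every $\beta\in(0,\beta']$, short-step GAFS solves every problem in $n$ variables.

\begin{theorem}\label{thm:order}
For every $\alpha_0<2/3$ there is $c_1>0$ such that
\[
c_1\sqrt\alpha\;n^{-1/4}\le\beta^{\max}_n(\alpha)\le3\sqrt\alpha\;n^{-1/4}\qquad(0<\alpha\le\alpha_0,\ n\ge4).
\]
\end{theorem}

\begin{proof}
Choose $\tau\in[1/2,2/3)$ with $\tau>\alpha_0$, and let $c_1=\min(\tau-\alpha_0,\varepsilon_\tau/2)$. Then $\beta\le c_1\sqrt\alpha\,n^{-1/4}$ implies \eqref{eq:hyp}, which gives the lower bound.

For the upper bound, let $\beta=3\sqrt\alpha\,n^{-1/4}$. We may assume that $\beta<1-\alpha$. Put $q=\lfloor n/2\rfloor-1\ge n/5$. Since $r_*\ge\beta/2$, we have $\sqrt q\,r_*^2\ge9\alpha/(4\sqrt5)>\alpha$, so GAFS fails on (S). If $n$ is odd, append a variable and the equation $x_n=1$. This does not affect the other coordinates of the iterates.
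\end{proof}

\begin{remark}
Fix $\alpha$ and let $p$ be of order $n$. Short-step AFS eventually removes a fraction of order $n^{-1/2}$ of the gap in each iteration. By Theorem \ref{thm:dual}(3), safe momentum raises this fraction to order $n^{-1/4}$. This is the square-root gain familiar from \cite{polyak,nesterov}. By Theorem \ref{thm:order}, momentum of any larger order can produce a wrong answer.
\end{remark}

\section{Numerical values of the threshold}

By Theorem \ref{thm:exact}, the smallest dimension in which short-step GAFS fails on a nondegenerate problem is $1+\lceil\alpha^2/r_*^4\rceil$. The table evaluates this formula for the three parameter pairs tested in \cite{mn}. These are worst-case values from the formula, and they make no claim about the particular instances solved there.

\begin{center}
\begin{tabular}{cccc}
\hline
$\alpha$&$\beta$&$\alpha^2/r_*^4$&First failing dimension\\
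\hline
$0.40$&$0.2$&$1287.98\ldots$&$1289$\\
$0.50$&$0.1$&$36049.98\ldots$&$36051$\\
$0.55$&$0.1$&$43620.47\ldots$&$43622$\\
\hline
\end{tabular}
\end{center}

In each listed dimension the inequality $a<r_*^2$ is strict. The failure therefore occurs on an open set of inputs.

\section{Conclusion}

A bound on $\alpha+\beta$ alone cannot guarantee that GAFS solves a Linear Program. The method also needs $\alpha$ to dominate $\beta^2$, and for short steps the required ratio grows like the square root of the dimension. We determined this requirement exactly for short steps on nondegenerate problems, and up to a constant factor for short steps on all problems. Euclidean normalization of the momentum removes the dependence on the dimension.

\medskip
\noindent\textbf{Future research:} We have not determined the best constant in Theorem \ref{thm:order}, or the exact nondegenerate long-step threshold for $d\ge3$. We also do not know whether the factor $\sqrt n$ in \eqref{eq:hyp} is needed for long steps on degenerate problems.

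\section*{Appendix A}

We use the notation of Section 5 and assume that $\alpha+\beta\le\tau$. In particular $r_{k,j}\le\tau<2/3$ for all $j$.

\begin{lemma}\label{lem:geom}
We have $p\ge1$, $\inf_k\rho_k>0$ and $\sum g_k<\infty$. The vectors $\omega_k,\zeta_k,\eta_k$ are bounded, and the $B$-entries of $u/\|u\|^2$ and $v/(u^Tv)$ are $O(g_k)$. Moreover,
\begin{gather}
(e+\omega)^T\omega\approx(e+\omega)^T\zeta\approx(e+\omega)^T\eta\approx0,\qquad\|e+\omega\|^2\approx p-\|\omega\|^2,\label{eq:orth}\\
\rho\,(e^T\eta+\|\eta\|^2)\approx\mu_N^T\eta\approx(1-\theta)\rho\,(\zeta-\omega)^T\eta,\label{eq:cross}\\
\max(\|\omega\|^2,\|\zeta\|^2,\|\eta\|^2)\lesssim576R_k .\label{eq:R}
\end{gather}
\end{lemma}

\begin{proof}
Let $\hat e=X_k^{-1}(x_k-\bar x)$. Then $u^T\hat e=1$ and $\hat e_N=e$, while $\hat e_B=O(g_k)$ by \eqref{eq:cone}. By \eqref{eq:descent},
\[
1>\rho\ge\alpha\|u\|\ge\alpha/\|\hat e\|,\qquad\|\hat e\|\to\sqrt p .
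\]
This proves the first three assertions and bounds $\omega$. The entries of $v_k=\varphi(r_{k-1})$ lie in $(-1,2)$, and $u_k^Tv_k\ge\rho_{k-1}$. So $\zeta$ is bounded, and so is $\eta$ by \eqref{eq:mix}.

The vectors $u/\|u\|^2$ and $v/(u^Tv)$ both have the form $g_kX_k^{-1}h/(c^Th)$, with $h=X_k^2s_k$ and $h=\Delta x_{k-1}$ respectively. As $\|h\|\le Mc^Th$, their $B$-entries are $O(g_k)$. Each of them differs from $\hat e$ by a vector orthogonal to $u/\|u\|^2$. Restricting these two orthogonality relations to $N$ gives the first two relations in \eqref{eq:orth}. The third follows from \eqref{eq:mix}, and the fourth by expanding the square.

Next, $\rho(e+\eta)=\theta\rho(e+\omega)+\mu_N$ and $\mu_N=(1-\theta)\rho\,[(e+\omega)+(\zeta-\omega)]$. Taking inner products with $\eta$ gives \eqref{eq:cross}.

Finally, \eqref{eq:orth} gives
\[
\frac{\|\zeta\|^2}{24}\approx\Psi_k+\omega^T\zeta\le\Psi_k+\frac{\|\zeta\|^2}{48}+12\|\omega\|^2 .
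\]
So $\|\zeta\|^2\lesssim48\Psi_k+576\|\omega\|^2$. Together with \eqref{eq:mix}, this proves \eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:step}
The following estimates hold, where $\rho,\theta,\mu,\omega,\eta$ are taken at step $k$:
\begin{enumerate}
\item[(a)] $F_{k+1}-F_k\le\rho\Psi_{k+1}$.
\item[(b)] If $\rho>\tau$, then $2\Psi_{k+1}\le\|e+\eta\|^2-p$.
\item[(c)] If $\rho\le\tau$, then $(1-\rho)(F_{k+1}-F_k)\lesssim\mu_N^T\eta-2\kappa\rho\|\eta\|^2$.
\item[(d)] $(1-\rho)\Psi_{k+1}\le e^T\eta+(\frac38+4\rho)\|\eta\|^2$.
\item[(e)] $(1-\rho)\Psi_{k+1}\lesssim(1-\theta)\Psi_k-\frac\theta2\|\omega\|^2+(4\rho+\beta)\|\eta\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_j=r_{k,j}$. For $j\in N$ we have $r_j-\rho=\rho\eta_j$ and $1+\zeta_{k+1,j}=\varphi(r_j)/\varphi(\rho)$. Hence
\begin{equation}\label{eq:transport}
\zeta_{k+1,j}=\frac{\eta_j}{1-r_j},\qquad1+\zeta_{k+1,j}=(1+\eta_j)\frac{1-\rho}{1-r_j}.
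\end{equation}
Also
\[
F_{k+1}-F_k=\sum_{j\in N}\log\frac{1-\rho}{1-r_j}=\sum_{j\in N}\log(1+\rho\zeta_{k+1,j})=-\sum_{j\in N}\log\bigl(1-\varphi(\rho)\eta_j\bigr).
\]

Part (a) follows from $\log(1+t)\le t$. For part (b), \eqref{eq:transport} and $r_j<\rho$ give $\|e+\zeta_{k+1}\|\le\|e+\eta\|$. We combine this with $2\Psi_{k+1}\le\|e+\zeta_{k+1}\|^2-p$.

For part (c), note that $\varphi(\rho)\eta_j\le(\tau-\rho)/(1-\rho)$. Lemma \ref{lem:log} gives
\[
(1-\rho)(F_{k+1}-F_k)\le\rho\Bigl(e^T\eta+\frac{\rho\|\eta\|^2}{2(1-\tau)}\Bigr)\le\rho\bigl(e^T\eta+(1-2\kappa)\|\eta\|^2\bigr).
\]
Now apply \eqref{eq:cross}.

For the last two parts we use
\[
(1-\rho)\zeta_{k+1,j}=\eta_j+\frac{\rho\eta_j^2}{1-r_j}\le\eta_j+3\rho\eta_j^2
\]
and, since $r_j\le2/3$,
\[
\frac{1-\rho}{(1-r_j)^2}\le1+12[r_j]_+\le1+12\rho+12[r_j-\rho]_+ .
\]
Summing over $N$ gives
\begin{equation}\label{eq:psi}
(1-\rho)\Psi_{k+1}\le e^T\eta+\frac{\|\eta\|^2}{24}+4\rho\|\eta\|^2+\frac12\sum_{j\in N}[r_j-\rho]_+\eta_j^2 .
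\end{equation}
Part (d) follows from $[r_j-\rho]_+\le2/3$.

For part (e), suppose that $t=r_j-\rho=\rho\eta_j>0$. By \eqref{eq:mix} and $\mu_j\le\beta$, we have $t\le\theta\rho\omega_j+\beta$. Therefore
\[
t^2\le[t-\beta]_+^2+2\beta t\le\theta^2\rho^2\omega_j^2+2\beta t .
\]
Multiplying by $t/\rho^2$ gives $t\eta_j^2\le\frac23\theta^2\omega_j^2+2\beta\eta_j^2$. So the last term of \eqref{eq:psi} is at most $\frac\theta3\|\omega\|^2+\beta\|\eta\|^2$. By convexity and \eqref{eq:orth},
\[
e^T\eta+\frac{\|\eta\|^2}{24}\le(1-\theta)\Psi_k+\theta\Bigl(e^T\omega+\frac{\|\omega\|^2}{24}\Bigr)\approx(1-\theta)\Psi_k-\frac{23}{24}\theta\|\omega\|^2 .
\]
Substituting both bounds into \eqref{eq:psi} proves part (e).
\end{proof}

\section*{Appendix B}

We use the following two known results.

\begin{lemma}[Tseng and Luo \cite{tl}; see also {\cite[Corollary 6]{saigal}}]\label{lem:tl}
There is a constant $M=M(A,c)$ such that, for every $x>0$, the vector $s=c-A^T(AX^2A^T)^{-1}AX^2c$ satisfies $\|X^2s\|\le M\,c^TX^2s=M\|Xs\|^2$.
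\end{lemma}

\begin{lemma}[see {\cite[Lemma 8]{saigal}}]\label{lem:log}
If $0\le\bar t<1$ and $t\le\bar t$, then
\[
-\log(1-t)\le t+\frac{t^2}{2(1-\bar t\,)} .
\]
\end{lemma}

\begin{thebibliography}{99}
\bibitem{dikin} I. I. Dikin, ``Iterative solution of problems of linear and quadratic programming,'' \textit{Soviet Mathematics Doklady}, vol. 8, 1967.
\bibitem{barnes} E. R. Barnes, ``A variation on Karmarkar's algorithm for solving linear programming problems,'' \textit{Mathematical Programming}, vol. 36, 1986.
\bibitem{vmf} R. J. Vanderbei, M. S. Meketon, and B. A. Freedman, ``A modification of Karmarkar's linear programming algorithm,'' \textit{Algorithmica}, vol. 1, 1986.
\bibitem{tl} P. Tseng and Z.-Q. Luo, ``On the convergence of the affine-scaling algorithm,'' \textit{Mathematical Programming}, vol. 56, 1992.
\bibitem{tsuchiya} T. Tsuchiya, ``Global convergence of the affine scaling methods for degenerate linear programming problems,'' \textit{Mathematical Programming}, vol. 52, 1991.
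\bibitem{tm} T. Tsuchiya and M. Muramatsu, ``Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems,'' \textit{SIAM Journal on Optimization}, vol. 5, 1995.
\bibitem{saigal} R. Saigal, ``A simple proof of a primal affine scaling method,'' \textit{Annals of Operations Research}, vol. 62, 1996.
\bibitem{hv} L. A. Hall and R. J. Vanderbei, ``Two-thirds is sharp for affine scaling,'' \textit{Operations Research Letters}, vol. 13, 1993.
\bibitem{masc} W. F. Mascarenhas, ``The affine scaling algorithm fails for stepsize 0.999,'' \textit{SIAM Journal on Optimization}, vol. 7, 1997.
\bibitem{tt} T. Terlaky and T. Tsuchiya, ``A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm,'' \textit{Applied Mathematics and Optimization}, vol. 40, 1999.
\bibitem{semi} R. J. Vanderbei, ``Affine-scaling trajectories associated with a semi-infinite linear program,'' \textit{Mathematics of Operations Research}, vol. 20, 1995.
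\bibitem{mura} M. Muramatsu, ``Affine scaling algorithm fails for semidefinite programming,'' \textit{Mathematical Programming}, vol. 83, 1998.
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \textit{USSR Computational Mathematics and Mathematical Physics}, vol. 4, 1964.
\bibitem{nesterov} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \textit{Soviet Mathematics Doklady}, vol. 27, 1983.
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \textit{SIAM Journal on Optimization}, vol. 26, 2016.
\bibitem{gdt} B. Goujaud, A. Dieuleveut, and A. Taylor, ``Counter-examples in first-order optimization: a constructive approach,'' arXiv:2303.10503, 2023.
\bibitem{mn} M. S. Morshed and M. Noor-E-Alam, ``Generalized affine scaling algorithms for linear programming problems,'' arXiv:1804.07373, 2018.
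\bibitem{deza} A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, ``The central path visits all the vertices of the Klee--Minty cube,'' \textit{Optimization Methods and Software}, vol. 21, 2006.
\end{thebibliography}

\end{document}
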